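\documentclass[onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\spn}[1]{\langle #1\rangle}

\title{The Field Size Needed to Complete MDS Matrices to MDP Convolutional Codes of Fixed Degree $\delta=n-k\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Maximum Distance Profile (MDP) convolutional codes can be designed by matrix completion: one prescribes an MDS matrix $G_0\in\F_q^{k\times n}$ and looks for $G_1\in\F_q^{k\times n}$ such that $G_0+G_1z$ generates an MDP code of degree $\delta=n-k<k$. Dang, Lieb, Makkonen, Soto and Sprintson proved that this is always possible when $q$ exceeds a number $D$ of order $n^{2\delta-1}$, whereas specially chosen codes exist over fields of size $O(n^{\lceil\delta/2\rceil})$. This paper determines, up to a constant factor, how far their bound can be lowered for fixed $\delta\geq3$ and large $n$. Every $G_0$ has a completion if $q\geq(1+\varepsilon)D/\ln n$, and almost no $G_0$ has one if $2\binom{n}{\delta-1}\leq q\leq c_\delta D/\ln n$. In the first range, and for every fixed $\delta\geq2$, we also show that the sparsest completion of a random MDS matrix has $\Theta(1+n^{2\delta}/(q\ln n))$ nonzero entries with high probability.
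\end{abstract}

\section{Introduction}

Convolutional codes protect a stream of data by letting each encoded block depend on earlier message blocks. Such a code is the row module of a polynomial matrix $G(z)\in\F_q[z]^{k\times n}$, and its \textbf{column distances} describe how many errors can be corrected within a given delay. Codes whose column distances are optimal for as long as possible are called \textbf{Maximum Distance Profile (MDP)} \cite{GRS,HRS}. We consider partial unit-memory encoders $G(z)=G_0+G_1z$ of degree $\delta=n-k<k$. Here the MDP property asks that the matrix
\begin{equation}\label{eq:G1c}
G_1^c=\begin{pmatrix}G_0&G_1\\ \mathbf 0&G_0\end{pmatrix}
\end{equation}
have no vanishing full-size minors other than those forced by its zero block. In particular, $G_0$ must be an MDS matrix.

Much of the work on these codes concerns the size of the field. For fixed $\delta$, the constructions in \cite{LCEL,Chen} use fields of size $O(n^\delta)$. Working with the dual parameters, Shi, Qiu and Fang \cite{SQF} recently reduced this to $O(n^{\lceil\delta/2\rceil})$ and proved the lower bound $\Omega(n^{2-2/\delta})$ for $\delta\geq3$.

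Dang, Lieb, Makkonen, Soto and Sprintson \cite{DLMSS} proposed to prescribe $G_0$ and to treat the choice of $G_1$ as a matrix completion problem. They completed superregular matrices by very sparse matrices over an extension field; see \cite{DLSS} for Vandermonde matrices. They also proved \cite[Theorem~4]{DLMSS} that \emph{every} MDS matrix $G_0$ over $\F_q$ can be completed over $\F_q$ itself as soon as $q>D$, where their bound simplifies to
\[
D=\frac12\binom{2n-2}{2\delta-1}=\Theta(n^{2\delta-1}).
\]
This bound comes from the degree of a product of minors, and its exponent is about four times that of the construction in \cite{SQF}. One might therefore expect that it can be lowered a great deal.

Our main result is that it can be lowered by a factor of order $\ln n$ and no further. Let $Q(n,\delta)$ be the largest prime power $q$ such that some MDS matrix in $\F_q^{(n-\delta)\times n}$ has no completion over $\F_q$. For every fixed $\delta\geq3$ and $n\to\infty$, we prove that
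\[
\Omega\Big(\frac{D}{\ln n}\Big)\leq Q(n,\delta)\leq(1+o(1))\frac{D}{\ln n}.
\]
We know of no published lower bound on $Q(n,\delta)$ other than those that exclude all MDP codes, where the exponent is below $2$. The obstruction is typical: for $2\binom{n}{\delta-1}\leq q\leq c_\delta D/\ln n$, at most a fraction $q^{-n/2}$ of the MDS matrices can be completed, even if $G_1$ is unrestricted and further coefficients $G_2,G_3,\dots$ are allowed. Over these fields, MDP codes thus require an exceptional $G_0$.

The other objective in \cite{DLMSS} is to make $G_1$ sparse, and we determine what this costs for a typical $G_0$. For fixed $\delta\geq2$ and $q\geq(1+\varepsilon)D/\ln n$, the sparsest completion of a uniformly random MDS matrix has
\[
\Theta\Big(1+\frac{n^{2\delta}}{q\ln n}\Big)
\]
nonzero entries with probability tending to $1$.

The existence result uses a random greedy process, in the spirit of the logarithmic gain for uncrowded hypergraphs \cite{AKPSS}. The lower bounds start from the observation that a completion places the dual code of $G_0$ inside an MDS code of dimension $2\delta$ (see \cite{LY} for MDS codes with a prescribed subcode). We show that there are too few such codes, which amounts to counting arcs in projective space. Arcs in the plane were counted in \cite{RW,BR,CLNZ,Nen}, and arcs in $3$-space in \cite{MV}. As in Nenadov's planar argument \cite{Nen}, which goes back to Kleitman and Winston \cite{KW}, we study the pairs of points that are excluded by an initial part of the arc. In higher dimensions, one pair can be excluded for many different reasons. The new step is to control this multiplicity in every fixed dimension while losing only a constant factor. For this we use the known principle that conditioning makes a few coordinates of a random vector almost independent; see, e.g., \cite{RT,KS}.

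Section~\ref{sec:pre} collects the background and restates the problem for parity-check matrices. Section~\ref{sec:ex} proves the improved existence bound. Section~\ref{sec:count} bounds the number of MDS matrices, and Section~\ref{sec:low} deduces the matching lower bound on the field size. Section~\ref{sec:sparse} treats sparsity.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ and call a matrix \textbf{MDS} if none of its full-size minors vanishes. The integer $\delta\geq2$ is fixed and $k=n-\delta>\delta$. Asymptotic notation refers to $n\to\infty$, and implied constants never depend on $n$ or $q$.

Let $G(z)=\sum_iG_iz^i\in\F_q[z]^{k\times n}$, where $G_0$ has rank $k$. The \textbf{convolutional code} generated by $G(z)$ is its row module over $\F_q[z]$. Its \textbf{degree} is the largest degree of a full-size minor of $G(z)$. Its \textbf{first column distance} $d_1^c$ is the least Hamming weight of $(c_0,c_1)$ over all codewords $\sum_tc_tz^t$ with $c_0\neq0$. A full-size minor of the matrix \eqref{eq:G1c} is \textbf{non-trivial} if it uses at most $k$ of the first $n$ columns.

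\begin{theorem}[{\cite{GRS}; see \cite[Theorems 2 and 3]{DLMSS}}]\label{thm:crit}
One has $d_1^c\leq2(n-k)+1$, with equality exactly when all non-trivial minors of $G_1^c$ are nonzero.
\end{theorem}

A code of degree $\delta=n-k<k$ is \textbf{MDP} if equality holds in Theorem~\ref{thm:crit}.

\begin{definition}
Let $G_0\in\F_q^{k\times n}$ be MDS. A matrix $G_1\in\F_q^{k\times n}$ is a \textbf{completion} of $G_0$ if all non-trivial minors of $G_1^c$ are nonzero.
\end{definition}

Our lower bounds apply to all completions, while our existence results give completions of the form $G_1=(X~\mathbf 0_{k\times k})$ used in \cite{DLMSS}. For such a completion, the minors that use the last $k$ columns of $G_1^c$ show that $(G_0~X)$ is MDS. Hence $G_0+G_1z$ has degree exactly $\delta$ and generates a partial unit-memory MDP code.

The number $D$, denoted by $d'(n,k)$ in \cite{DLMSS}, is
\begin{equation}\label{eq:D}
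D=\sum_{s=1}^{\delta}\binom{n-1}{k-s}\binom{n-1}{k+s-1}=\sum_{s=1}^{\delta}\binom{n-1}{\delta+s-1}\binom{n-1}{\delta-s}=\frac12\binom{2n-2}{2\delta-1},
\end{equation}
where the last step uses Vandermonde's identity and symmetry.

Let $M_r(n,q)$ be the number of MDS matrices in $\F_q^{r\times n}$. If an MDS matrix with $\delta$ rows is built column by column, each column has to avoid at most $\binom{n}{\delta-1}$ proper subspaces. Therefore,
\begin{equation}\label{eq:greedy}
M_\delta(n,q)\geq q^{\delta n}\Big(1-\frac1q\binom{n}{\delta-1}\Big)^n\qquad\text{for }q\geq\binom{n}{\delta-1}.
\end{equation}

We now pass to parity-check matrices, as in \cite{GRS}. Let $H_0\in\F_q^{\delta\times n}$ be MDS with columns $a_1,\dots,a_n$, and let $H_1\in\F_q^{\delta\times n}$ have columns $b_1,\dots,b_n$. The matrix
\[
H_1^c=\begin{pmatrix}H_0&\mathbf 0\\H_1&H_0\end{pmatrix}\qquad\text{has the columns}\qquad u_i=\begin{pmatrix}a_i\\b_i\end{pmatrix},\quad v_i=\begin{pmatrix}0\\a_i\end{pmatrix}\qquad(i\in[n]).
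\]
Columns are distinguished by their positions.

\begin{definition}
A set of columns of $H_1^c$ is \textbf{admissible} if it has at most $2\delta$ members, of which at most $\delta$ are $v$-columns. The matrix $H_1$ is \textbf{valid} for $H_0$ if all admissible sets are linearly independent. We denote by $\rho(H_0)$ the proportion of valid matrices in $\F_q^{\delta\times n}$.
\end{definition}

\begin{remark}\label{rem:adm}
Since $H_0$ is MDS, an admissible set with at most $\delta$ $u$-columns is independent for every $H_1$. Any other admissible set can be enlarged by $v$-columns to an admissible set of size $2\delta$. Thus only the sets of $2\delta$ columns with at least $\delta+1$ $u$-columns need to be checked. Also, if $H_1$ is valid, then the $2\delta\times n$ matrix $(u_1~\cdots~u_n)$ is MDS.
\end{remark}

\begin{lemma}\label{lem:dual}
Let $G_0\in\F_q^{k\times n}$ be MDS, let $H_0\in\F_q^{\delta\times n}$ be a parity-check matrix of its row space, and let $\mathcal X=\{-G_0H_1^\top\mid H_1\text{ is valid for }H_0\}$.
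\begin{itemize}
\item[(a)] A matrix $G_1$ is a completion of $G_0$ if and only if $G_1H_0^\top\in\mathcal X$.
\item[(b)] We have $|\mathcal X|=\rho(H_0)q^{k\delta}$, and all matrices in $\mathcal X$ have rank $\delta$.
\item[(c)] A completion exists if and only if $\rho(H_0)>0$, and then there is one of the form $(X~\mathbf 0_{k\times k})$.
\end{itemize}
\end{lemma}

\begin{proof}
The matrix $H_0$ is MDS because duals of MDS codes are MDS. The linear maps $H_1\mapsto-G_0H_1^\top$ and $G_1\mapsto G_1H_0^\top$ are both onto $\F_q^{k\times\delta}$. Whenever $G_1H_0^\top=-G_0H_1^\top$, we have $G_1^c(H_1^c)^\top=0$, so $G_1^c$ and $H_1^c$ generate dual block codes. A set of $2k$ columns of $G_1^c$ is then independent exactly when the complementary columns of $H_1^c$ are. The complements of the non-trivial minors are the admissible sets of size $2\delta$. Hence $G_1$ is a completion if and only if $H_1$ is valid, which proves (a).

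It also follows that validity is constant on the fibers of $H_1\mapsto-G_0H_1^\top$, which gives $|\mathcal X|$. If $G_0H_1^\top$ had rank less than $\delta$, a non-trivial combination of the rows of $H_1$ would lie in the row space of $H_0$. For valid $H_1$ this contradicts Remark~\ref{rem:adm}, so (b) holds. Finally, $(X~\mathbf 0)H_0^\top=XE^\top$, where $E$ is the invertible matrix formed by the first $\delta$ columns of $H_0$. Together with (a), this gives (c).
\end{proof}

We write $\Ent$ for Shannon entropy and $\KL$ for relative entropy, both with natural logarithms. Besides the chain rule, we use two standard inequalities for probability distributions $P,P'$ on a finite set \cite{CT}:
\begin{equation}\label{eq:KL}
\|P-P'\|_1^2\leq2\KL(P\,\|\,P'),\qquad P'(\mathcal E)\leq\KL(P\,\|\,P')\quad\text{if }P(\mathcal E)=0.
\end{equation}
The first is Pinsker's inequality. The second holds because $\KL(P\,\|\,P')\geq-\ln(1-P'(\mathcal E))$ by Jensen's inequality.

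\section{Existence of completions over sufficiently large fields}\label{sec:ex}

We fix an MDS matrix $H_0$ and choose the columns of $H_1$ one at a time. For $S\subseteq[n]$, call $(b_i)_{i\in S}$ valid if every admissible set whose $u$-columns have their indices in $S$ is independent. Suppose that $b_1,\dots,b_m$ is valid. For $j>m$, let $A_j\subseteq\F_q^\delta$ be the set of those $b_j$ for which $b_1,\dots,b_m,b_j$ is valid. For distinct $i,j>m$, a pair $(b_i,b_j)\in A_i\times A_j$ is a \textbf{conflict} if $b_1,\dots,b_m,b_i,b_j$ is not valid.

Let $\mathcal T_m$ be the family of sets of $2\delta-2$ columns among $u_1,\dots,u_m,v_1,\dots,v_n$ that contain at least $\delta-1$ $u$-columns. By Remark~\ref{rem:adm}, a conflict occurs exactly when $T\cup\{u_i,u_j\}$ is dependent for some $T\in\mathcal T_m$. The sets $T\cup\{u_i\}$ and $T\cup\{u_j\}$ are admissible, and hence independent. Put
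\[
N_m=|\mathcal T_m|=\sum_{s=1}^\delta\binom{m}{\delta+s-2}\binom{n}{\delta-s}=O(n^{2\delta-2}).
\]
Comparing with \eqref{eq:D}, we get
\begin{equation}\label{eq:sumN}
\sum_{m=0}^{n-2}N_m=\sum_{s=1}^\delta\binom{n-1}{\delta+s-1}\binom{n}{\delta-s}=(1+o(1))D.
\end{equation}

The next lemma bounds the density of conflicts by about $N_m/q$, even when $A_i$ and $A_j$ have become rather small. It uses the standard second-moment estimate for point--line incidences.

\begin{lemma}\label{lem:conflict}
Suppose that $|A_i|,|A_j|\geq\alpha q^\delta$ with $\alpha>0$.
\begin{itemize}
\item[(a)] Each $b_i\in A_i$ is in conflict with at most a fraction $N_m/(\alpha q)$ of $A_j$.
\item[(b)] The proportion of conflicts in $A_i\times A_j$ is at most $\frac1q\big(\sqrt{N_m}+\sqrt{(2n)^{2\delta-3}/\alpha}\big)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $T\in\mathcal T_m$, the set $T\cup\{u_i\}$ spans a hyperplane of $\F_q^{2\delta}$. This set has at least $\delta$ $u$-columns, so the hyperplane projects onto the first $\delta$ coordinates and cannot contain $\{0\}\times\F_q^\delta$. It therefore contains $u_j$ for at most $q^{\delta-1}$ values of $b_j$. Summing over $T$ gives (a).

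(b) From each $T\in\mathcal T_m$ delete one column in such a way that the remaining set $U$ still has at least $\delta-1$ $u$-columns. This is possible because $2\delta-2>\delta-1$. At most $(2n)^{2\delta-3}$ sets $U$ arise. If $U$ arises from $y_U$ sets $T$, then $\sum_Uy_U=N_m$.

Fix $U$. The quotient of $\F_q^{2\delta}$ by the span of $U$ has dimension $3$ and defines a projective plane. Let $\mu_i$ be the distribution of the point defined by $u_i$ when $b_i$ is uniform in $A_i$, and define $\mu_j$ in the same way. The $(\delta+1)$-dimensional space $\F_qa_i\times\F_q^\delta$ maps onto the quotient, because $a_i$ and the upper halves of the columns in $U$ span $\F_q^\delta$. In this space, the preimage of a one-dimensional subspace has dimension $\delta-1$, so it contains at most $q^{\delta-2}$ vectors with upper half $a_i$. Hence $\mu_i(x)\leq1/(\alpha q^2)$ for every point $x$.

Sums over all $q^2+q+1$ lines $\ell$ satisfy $\sum_\ell\mu_i(\ell)=q+1$ and $\sum_\ell\mu_i(\ell)^2=1+q\sum_x\mu_i(x)^2$. Therefore,
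\[
\sum_\ell\Big(\mu_i(\ell)-\frac1{q+1}\Big)^2=q\sum_x\mu_i(x)^2-1+\frac{q^2+q+1}{(q+1)^2}\leq\frac1{\alpha q}.
\]
Let $\mathcal L$ be the set of lines through the points defined by the $y_U$ deleted columns. Then $|\mathcal L|\leq(q+1)y_U$, and the triangle inequality gives
\[
\Big(\sum_{\ell\in\mathcal L}\mu_i(\ell)^2\Big)^{1/2}\leq\sqrt{\frac{y_U}{q}}+\sqrt{\frac1{\alpha q}}.
\]
The same holds for $\mu_j$. If $T\cup\{u_i,u_j\}$ is dependent for one of the $y_U$ sets $T$, then the points defined by $u_i$ and $u_j$ lie on a common line of $\mathcal L$. By Cauchy--Schwarz, this has probability at most
\[
\sum_{\ell\in\mathcal L}\mu_i(\ell)\mu_j(\ell)\leq\frac1q\big(\sqrt{y_U}+\alpha^{-1/2}\big)^2.
\]
Summing over $U$ and using the triangle inequality once more proves (b).
\end{proof}

We can now divide the bound of \cite{DLMSS} by $\ln n$. The estimate for $\rho(H_0)$ will be needed again in Section~\ref{sec:sparse}.

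\begin{theorem}\label{thm:ex}
Let $\delta\geq2$ and $\varepsilon>0$, let $n$ be sufficiently large in terms of $\delta$ and $\varepsilon$, and let $q\geq(1+\varepsilon)D/\ln n$. Then every MDS matrix $H_0\in\F_q^{\delta\times n}$ satisfies
\[
\rho(H_0)\geq\tfrac14e^{-4nD/q}.
\]
In particular, every MDS matrix $G_0\in\F_q^{k\times n}$ has a completion $G_1=(X~\mathbf 0_{k\times k})$, and $G_0+G_1z$ generates an MDP code of degree $\delta$.
\end{theorem}

\begin{proof}
Choose $\gamma>0$ with $(1+\varepsilon)(1-2\gamma)>1$, and put $\alpha=n^{\gamma-1}$ and $t=2/\gamma$. Consider the following process for $m=0,\dots,n-1$. Given $b_1,\dots,b_m$, compute $\alpha_j(m)=|A_j|/q^\delta$ for all $j>m$. If one of these numbers is less than $\alpha$, abort. Otherwise, draw $b_{m+1}$ uniformly from $A_{m+1}$. A run that does not abort produces a valid matrix $H_1$. Let $\beta_j$ be the last value of $\alpha_j(\cdot)$ that is computed, and note that $\alpha_j(0)=1$.

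Suppose that $b_{m+1}$ is drawn and that $j\geq m+2$. Write $\alpha_j(m+1)=(1-\zeta)\alpha_j(m)$. By Lemma~\ref{lem:conflict},
\[
0\leq\zeta\leq\frac{N_m}{\alpha q}=O(n^{-\gamma}\ln n),\qquad\E[\zeta\mid b_1,\dots,b_m]\leq\frac{N_m+O(n^{2\delta-2-\gamma/2})}{q}.
\]
The first bound gives $(1-\zeta)^{-t}\leq1+(1+o(1))t\zeta$, uniformly over all steps. Taking conditional expectations step by step and using \eqref{eq:sumN}, we obtain
\begin{equation}\label{eq:moment}
\E[\beta_j^{-t}]\leq\exp\big((1+o(1))tD/q\big)\leq n^{t(1-2\gamma)}.
\end{equation}
By Markov's inequality, $\Pr[\beta_j<\alpha]\leq n^{-t\gamma}=n^{-2}$. So the process aborts with probability at most $1/n$.

The first inequality in \eqref{eq:moment} and Jensen's inequality give $\E[\ln(1/\beta_j)]\leq2D/q$. Hence $\sum_j\ln(1/\beta_j)\leq4nD/q$ with probability at least $1/2$. With probability at least $1/4$, this holds and the process does not abort. Each matrix $H_1$ obtained in this way is produced with probability
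\[
\prod_{j=1}^n\frac1{\beta_jq^\delta}\leq q^{-\delta n}e^{4nD/q}.
\]
There are thus at least $\frac14e^{-4nD/q}q^{\delta n}$ valid matrices. The last assertion follows from Lemma~\ref{lem:dual}(c).
\end{proof}

\section{The number of MDS matrices}\label{sec:count}

In this section $r\geq3$ is fixed, and $\PP$ is the set of one-dimensional subspaces, or points, of $\F_q^r$. Note that $|\PP|\leq q^r$. For a tuple $A$ of points, $\spn A\subseteq\PP$ is the set of points in its span. A tuple is an \textbf{arc} if all its subtuples of length at most $r$ are independent. For $n\geq r$, the number $M_r(n,q)$ is $(q-1)^n$ times the number of arcs of length $n$.

By a \textbf{circuit} we mean a dependent $r$-tuple all of whose proper subtuples are independent. For an independent $(r-1)$-tuple $A$, let $A^\circ$ be the set of points $x$ for which $(A,x)$ is a circuit. Thus $A^\circ$ is obtained from the hyperplane $\spn A$ by removing the spans of the $r-1$ subtuples of $A$ of length $r-2$.

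We first show that a probability distribution on $\PP$ with large entropy produces many circuits. This requires the following inequality between the masses of subspaces.

\begin{lemma}\label{lem:super}
Let $\nu$ be a distribution on $\PP$, let $(B,y,y')$ be an independent tuple, where $B$ may be empty, and let $\theta>0$. If $x$ is drawn from $\nu$, then with probability at most $1/\theta$ we have both $x\notin\spn{B,y,y'}$ and
\[
\nu\big(\spn{B,y,x}\setminus\spn{B,y}\big)\,\nu\big(\spn{B,y',x}\setminus\spn{B,y'}\big)>\theta\,\nu(\spn{B,x})\,\nu(\spn{B,y,y',x}).
\]
\end{lemma}

\begin{proof}
Let $\Omega=\PP\setminus\spn{B,y,y'}$, and let $F_0,F_1,F_2,F_3$ be the tuples $B$, $(B,y)$, $(B,y')$, $(B,y,y')$. For $x\in\Omega$ put
\[
[x]_i=\spn{F_i,x}\setminus\spn{F_i}=\spn{F_i,x}\cap\Omega.
\]
For each $i$, these classes partition $\Omega$. Moreover, $[x]_0=[x]_1\cap[x]_2$ and $[x]_1\cup[x]_2\subseteq[x]_3$. In particular, distinct classes $[x]_0$ give distinct pairs $([x]_1,[x]_2)$. Summing only over points and classes of positive mass, we get
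\[
\sum_{x\in\Omega}\nu(x)\frac{\nu([x]_1)\nu([x]_2)}{\nu([x]_0)\nu([x]_3)}=\sum_{[x]_0}\frac{\nu([x]_1)\nu([x]_2)}{\nu([x]_3)}\leq\sum_{[x]_3}\frac{\nu([x]_3)^2}{\nu([x]_3)}\leq1.
\]
On the event in the statement, the first fraction exceeds $\theta$. The claim follows from Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:rich}
For $r\geq3$ and $0<\eta<1$ there are $\sigma>0$ and $q_0$ with the following property. Let $q\geq q_0$, and let $\nu$ be a distribution on $\PP$ with $\Ent(\nu)\geq(1+\eta)\ln q$. Then, with probability at least $\sigma$, a tuple $A$ drawn from the product distribution $\nu^{r-1}$ is linearly dependent or satisfies
\begin{equation}\label{eq:rich}
\nu(\spn A)\geq\sigma/q\qquad\text{and}\qquad\nu(A^\circ)\geq\tfrac12\nu(\spn A).
\end{equation}
\end{lemma}

\begin{proof}
We assume throughout that $q$ is large in terms of $r$ and $\eta$. Let
\[
\Lambda=\{x\in\PP\mid q^{-r-1}\leq\nu(x)\leq q^{-1-\eta/2}\}.
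\]
The points of larger mass contribute at most $(1+\eta/2)\ln q$ to $\Ent(\nu)$. Those of smaller mass contribute at most $(r+1)(\ln q)/q$, and those in $\Lambda$ at most $\nu(\Lambda)(r+1)\ln q$. Hence
\[
\nu(\Lambda)\geq\frac{\eta}{2(r+1)}-\frac1q\geq\frac\eta{4r}.
\]

Put $\gamma=\eta/(20r^2)$. By Ramsey's theorem for hypergraphs, applied once for each subset size, there is $R=R(r,\eta)$ such that the following holds. If the nonempty subsets of $[R]$ of size at most $r-1$ are colored with $\lceil(r+1)/\gamma\rceil+1$ colors, then there is an $(r-1)$-set whose subsets of equal size have equal colors. Set
\[
p=\Big(\frac{\eta}{4r}\Big)^R,\qquad\sigma=\frac{p}{4\binom{R}{r-1}}.
\]
Draw $(x_1,\dots,x_R)$ from $\nu^R$, write $x_W=(x_i)_{i\in W}$, and consider three events.
\begin{itemize}
\item[(i)] All $x_i$ lie in $\Lambda$.
\item[(ii)] Every independent tuple $x_W$ with $|W|=r-1$ has $\nu(\spn{x_W})\geq\sigma/q$.
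\item[(iii)] No independent tuple $(B,y,y',x)$ formed from the $x_i$ satisfies the inequality of Lemma~\ref{lem:super} with $\theta=q^\gamma$.
\end{itemize}
Event (i) has probability at least $p$. There are $q+1$ hyperplanes through $r-2$ independent points, and those of mass less than $\sigma/q$ have total mass at most $2\sigma$. So (ii) fails with probability at most $2\sigma\binom R{r-1}=p/2$. By Lemma~\ref{lem:super}, (iii) fails with probability at most $2^RR^3q^{-\gamma}\leq p/4$. Thus all three events hold with probability at least $p/4=\sigma\binom R{r-1}$. By a union bound, it suffices to show that in this case some $x_W$ with $|W|=r-1$ is dependent or satisfies \eqref{eq:rich}.

Assume that all these tuples are independent. Color each nonempty $I\subseteq[R]$ of size at most $r-1$ by $\lfloor\gamma^{-1}\log_q\nu(\spn{x_I})\rfloor$. By (i), the logarithm lies in $[-r-1,0]$. We therefore obtain an $(r-1)$-set $W$ and numbers $\phi_1,\dots,\phi_{r-1}$ such that
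\[
q^{\phi_j}\leq\nu(\spn{x_I})<q^{\phi_j+\gamma}\qquad\text{for all }I\subseteq W\text{ with }|I|=j.
\]
By (i) and (ii), $\phi_1\leq-1-\eta/2$ and $\phi_{r-1}\geq-1-2\gamma$. So the gaps $g_j=\phi_{j+1}-\phi_j$, $j\in[r-2]$, have sum at least $\eta/4$, and one of them is at least $\eta/(4r)=5r\gamma$.

We show that a large gap propagates to the last position. Suppose that $g_j\geq2\gamma$ with $j\leq r-3$. Choose a subtuple $(B,y,y',x)$ of $x_W$ in which $B$ has length $j-1$. Then
\[
\nu\big(\spn{B,y,x}\setminus\spn{B,y}\big)\geq q^{\phi_{j+1}}-q^{\phi_j+\gamma}\geq\tfrac12q^{\phi_{j+1}},
\]
and the same holds with $y'$ in place of $y$. Now (iii) gives $\frac14q^{2\phi_{j+1}}\leq q^{\phi_j+\phi_{j+2}+3\gamma}$, and so $g_{j+1}\geq g_j-4\gamma$. Starting from a gap of size at least $5r\gamma$ and applying this at most $r-3$ times, we find $g_{r-2}\geq r\gamma\geq2\gamma$.

Consequently, the span of any $r-2$ entries of $x_W$ has mass at most $q^{-\gamma}\nu(\spn{x_W})$. Hence
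\[
\nu(x_W^\circ)\geq(1-rq^{-\gamma})\,\nu(\spn{x_W})\geq\tfrac12\nu(\spn{x_W}),
\]
and $x_W$ satisfies \eqref{eq:rich}.
\end{proof}

Suppose that arcs of length $n$ exist, and let $(Y_1,\dots,Y_n)$ be a uniformly random one. Its distribution is invariant under permutations of the entries. Hence the numbers
\[
h_m=\Ent(Y_{m+1}\mid Y_1,\dots,Y_m)
\]
satisfy $\ln|\PP|\geq h_0\geq h_1\geq\dots\geq h_{n-1}\geq0$, and the chain rule gives
\begin{equation}\label{eq:chain}
M_r(n,q)=(q-1)^n\exp(h_0+\dots+h_{n-1}).
\end{equation}
If all linear dependencies occurred independently with probability $1/q$, then $h_m-h_{m+1}$ would be about $\binom m{r-2}/q$. The key lemma says that the entropy does fall at this rate, up to a constant factor, until it is close to $\ln q$.

\begin{lemma}\label{lem:drop}
For $r\geq3$ and $0<\eta<1$ there are $\kappa>0$ and $q_0$ with the following property. If $q\geq q_0$, $0\leq m\leq n-r$ and $h_m\geq(1+2\eta)\ln q$, then
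\[
h_m-h_{m+r-1}\geq\kappa\min\Big\{1,\frac1q\binom{m+r-2}{r-2}\Big\}.
\]
\end{lemma}

\begin{proof}
Take $\sigma$ and $q_0$ from Lemma~\ref{lem:rich}. Put $\Delta=h_m-h_{m+r-1}$, and define $\Delta_0>0$ by $4r\sqrt{2r\Delta_0}=\sigma\eta/(4r)$. We prove the lemma with $\kappa=\min\{\Delta_0,\sigma^2\eta/(32r)\}$, so we may assume $\Delta\leq\Delta_0$.

\emph{Step 1: the next $r-1$ points have almost a product distribution.} Let $\xi=(Y_1,\dots,Y_m)$. Given $\xi$, let $\nu$ be the conditional distribution of $Y_{m+1}$, and let $P$ be that of $(Y_{m+1},\dots,Y_{m+r-1})$. Both depend on $\xi$, and all one-point marginals of $P$ equal $\nu$. For a tuple $A$, write $\nu^\otimes(A)$ for the product of the masses of its entries. Put $\tau=\|P-\nu^{r-1}\|_1$. By the chain rule,
\[
\E_\xi\KL(P\,\|\,\nu^{r-1})=\sum_{j=0}^{r-2}(h_m-h_{m+j})\leq r\Delta.
\]
So \eqref{eq:KL} and Cauchy--Schwarz give $\E_\xi\tau\leq\sqrt{2r\Delta_0}$.

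For an $(r-1)$-tuple $A$, let $A'$ consist of its first $r-2$ entries, and let $P(A')$ be the corresponding marginal probability. Call $A$ \textbf{regular} if
\[
P(A)\geq\tfrac12\nu^\otimes(A)>0\qquad\text{and}\qquad P(A')\leq2\nu^\otimes(A').
\]
Under $\nu^{r-1}$, the first condition fails with probability at most $2\tau$ and the second with probability at most $\tau$. If $A$ is regular, then $P(A)>0$, so $(\xi,A)$ is an arc and $A$ is independent.

\emph{Step 2: many circuits have only regular subtuples.} For a circuit $Z$ with $\nu(\spn Z)\geq\sigma/q$, put
\[
\lambda(Z)=\frac{\nu^\otimes(Z)}{\nu(\spn Z)},
\]
and put $\lambda(Z)=0$ for all other $r$-tuples. Any $r-1$ entries of a circuit span $\spn Z$. So if we fix $r-1$ entries, forming a tuple $A$, and sum $\lambda$ over the remaining entry, the result is at most $\nu^\otimes(A)$. It follows that the circuits with an irregular subtuple of length $r-1$ have total weight at most $3r\tau$. Let $\mathcal Z$ be the set of all other circuits.

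Suppose that $\Ent(\nu)\geq(1+\eta)\ln q$. By Lemma~\ref{lem:rich} and Step~1, the independent tuples satisfying \eqref{eq:rich} have probability at least $\sigma-3\tau$ under $\nu^{r-1}$. The total weight of $\lambda$ is therefore at least $(\sigma-3\tau)/2$, and $\lambda(\mathcal Z)\geq\sigma/2-4r\tau$.

Since $\E_\xi\Ent(\nu)=h_m\geq(1+2\eta)\ln q$ and $\Ent(\nu)\leq r\ln q$, the assumption on $\Ent(\nu)$ holds with probability at least $\eta/r$. Hence
\begin{equation}\label{eq:lambda}
\E_\xi\lambda(\mathcal Z)\geq\frac{\sigma\eta}{2r}-4r\sqrt{2r\Delta_0}=\frac{\sigma\eta}{4r}.
\end{equation}

\emph{Step 3: two independent continuations.} Let $s=m+r-2$. Given $Y_1,\dots,Y_s$, draw $Y'$ and $Y''$ independently from the conditional distribution of $Y_{s+1}$. For $T\subseteq[s]$ with $|T|=r-2$, let $\mathcal E_T$ be the event that $(Y_1,\dots,Y_s,Y',Y'')$ has exactly one dependent subtuple of length $r$, namely $(Y_T,Y',Y'')$. These $\binom s{r-2}$ events are disjoint, and by symmetry they have the same probability.

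Take $T=\{m+1,\dots,s\}$, condition on $\xi$, and let $Z=(A',y',y'')\in\mathcal Z$. By regularity, the probability that $(Y_T,Y',Y'')=Z$ is
\[
\frac{P(A',y')\,P(A',y'')}{P(A')}\geq\frac{\nu^\otimes(Z)}8\geq\frac{\sigma}{8q}\lambda(Z).
\]
In this case $\mathcal E_T$ occurs. Indeed, any other subtuple of length $r$ omits an entry of $Z$. It is then a subtuple of $(\xi,A)$ for a regular $A$, and so it is independent. With \eqref{eq:lambda} we obtain
\[
\Pr\Big[\bigcup_T\mathcal E_T\Big]\geq\binom s{r-2}\frac{\sigma^2\eta}{32rq}.
\]

On the other hand, $(Y_1,\dots,Y_{s+2})$ never has a dependent subtuple of length $r$. The relative entropy of its distribution with respect to that of $(Y_1,\dots,Y_s,Y',Y'')$ is the mutual information of $Y_{s+1}$ and $Y_{s+2}$ given $Y_1,\dots,Y_s$. This equals $h_s-h_{s+1}\leq\Delta$. By the second inequality in \eqref{eq:KL}, $\Pr[\bigcup_T\mathcal E_T]\leq\Delta$, and the lemma follows.
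\end{proof}

\begin{theorem}\label{thm:count}
For $r\geq3$ and $0<\eta<1$ there are $c>0$ and $n_0$ such that, for all $n\geq n_0$ and all prime powers $q$,
\[
M_r(n,q)\leq\max\big\{q^{rn}e^{-cn^r/q},\ q^{(2+\eta)n}\big\}.
\]
\end{theorem}

\begin{proof}
We may assume that an arc of length $n$ exists. Each of the $q+1$ hyperplanes through $r-2$ of its points contains at most one further point of the arc. So $q\geq n-r+1$, and $q$ is large when $n$ is. Let $m^*=\lfloor\eta n/(3r)\rfloor$.

If $h_{m^*}<(1+2\eta/3)\ln q$, then
\[
\sum_{m=0}^{n-1}h_m\leq m^*r\ln q+n(1+2\eta/3)\ln q\leq(1+\eta)n\ln q,
\]
and \eqref{eq:chain} gives $M_r(n,q)\leq q^{(2+\eta)n}$.

Otherwise Lemma~\ref{lem:drop}, with $\eta/3$ in place of $\eta$, applies to all $m\leq m^*$. Summing over the multiples $m$ of $r-1$ with $m^*/2\leq m\leq m^*-r+1$ yields
\[
h_0-h_{m^*}\geq2c\min\{n,n^{r-1}/q\}
\]
for some $c=c(r,\eta)>0$. If $q\leq n^{r-2}$, this gives $2cn\leq h_0\leq r^2\ln n$, which is false for large $n$. Hence $h_m\leq\ln|\PP|-2cn^{r-1}/q$ for all $m\geq m^*$, and there are at least $n/2$ such indices. Since $(q-1)|\PP|<q^r$, equation \eqref{eq:chain} gives $M_r(n,q)\leq q^{rn}e^{-cn^r/q}$.
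\end{proof}

\begin{remark}
For $r=3$ and $n\geq C\sqrt{q\ln q}$ with $C$ large, the bound is $q^{(2+\eta)n}$. The corresponding bound for affine arcs can already be read off from the proof in \cite{Nen}. The applications below use $r=2\delta\geq4$.
\end{remark}

\section{Lower bound on the field size}\label{sec:low}

When $q$ is at most a small multiple of $D/\ln n$, Theorem~\ref{thm:count} leaves only about $q^{2n}$ MDS matrices with $2\delta$ rows. As long as $q\geq2\binom n{\delta-1}$, there are still about $q^{\delta n}$ MDS matrices with $\delta$ rows. This comparison gives our main result.

\begin{theorem}\label{thm:low}
For every $\delta\geq3$ there is $c_\delta>0$ such that the following holds for all sufficiently large $n$. If $q$ is a prime power with
\[
2\binom n{\delta-1}\leq q\leq c_\delta\frac D{\ln n},
\]
then MDS matrices $G_0\in\F_q^{k\times n}$ exist, and at most a fraction $q^{-n/2}$ of them have a completion over $\F_q$.
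\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:count} with $r=2\delta$ and $\eta=1/4$. Since $D=\Theta(n^{2\delta-1})$, we can choose $c_\delta$ so small that, for large $n$,
\[
cn^{2\delta}/q\geq4\delta^2n\ln n\geq2\delta n\ln q.
\]
The first term of the maximum is then at most $1$, so $M_{2\delta}(n,q)\leq q^{9n/4}$. By Remark~\ref{rem:adm}, every MDS matrix $H_0\in\F_q^{\delta\times n}$ with $\rho(H_0)>0$ is the upper half of an MDS matrix with $2\delta$ rows. By \eqref{eq:greedy}, $M_\delta(n,q)\geq(q^\delta/2)^n$. Hence the proportion of MDS matrices $H_0$ with $\rho(H_0)>0$ is at most
\[
2^nq^{(9/4-\delta)n}\leq2^nq^{-3n/4}\leq q^{-n/2}.
\]
All $[n,k]$ codes over $\F_q$ have equally many generator matrices and equally many parity-check matrices. By Lemma~\ref{lem:dual}(c), this proportion is therefore also the proportion of MDS matrices $G_0$ that have a completion.
\end{proof}

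\begin{corollary}\label{cor:Q}
For fixed $\delta\geq3$ and $n\to\infty$,
\[
\frac{c_\delta}2\cdot\frac D{\ln n}\leq Q(n,\delta)\leq(1+o(1))\frac D{\ln n}.
\]
In particular, $Q(n,\delta)=\Theta(n^{2\delta-1}/\ln n)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:ex}. For the lower bound, apply Theorem~\ref{thm:low} to the largest power of $2$ not exceeding $c_\delta D/\ln n$.
\end{proof}

\begin{remark}
Whether $G_0$ has a completion depends only on its row space. Theorem~\ref{thm:low} therefore also holds for matrices in standard form, which is the setting of \cite[Theorem~4]{DLMSS}. Moreover, $d_1^c$ depends only on $G_0$ and $G_1$. So if $G_0$ has no completion, then every $G(z)$ over $\F_q$ with $G(0)=G_0$ has $d_1^c\leq2(n-k)$, whatever its memory and degree.
\end{remark}

\begin{remark}
Because of the use of Ramsey's theorem, our constant $c_\delta$ is very small, and we make no claim when $\delta$ grows with $n$. For $\delta=2$ the upper bound in Corollary~\ref{cor:Q} still holds. The counting argument then gives no lower bound, since there are at most $q^{2n}$ matrices $H_0$, and we leave this case open.
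\end{remark}

\section{Sparsity of completions}\label{sec:sparse}

The direct computation of a product with $G_1$ takes one multiplication per nonzero entry, and the diagonal completion in \cite[Theorem~5]{DLMSS} has only $\delta$ such entries. Let $w(G_0)$ be the least number of nonzero entries in a completion of $G_0$ over $\F_q$. This number depends on the matrix $G_0$ and not only on its row space.

\begin{theorem}\label{thm:sparse}
For every $\delta\geq2$ there are $c_1,c_2>0$ with the following property. Let $\varepsilon>0$ be fixed, let $q=q(n)\geq(1+\varepsilon)D/\ln n$, and let $G_0$ be uniformly distributed among the MDS matrices in $\F_q^{k\times n}$. Then, with probability $1-o(1)$,
\[
c_1\Big(1+\frac{nD}{q\ln n}\Big)\leq w(G_0)\leq c_2\Big(1+\frac{nD}{q\ln n}\Big).
\]
The upper bound is achieved by a completion of the form $(X~\mathbf 0_{k\times k})$.
\end{theorem}

\begin{proof}
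We generate $G_0$ as follows. Draw a uniformly random MDS matrix $H_0\in\F_q^{\delta\times n}$, and fix a generator matrix $\tilde G$ of the code with parity-check matrix $H_0$. Then draw $S$ uniformly from $\mathrm{GL}_k(\F_q)$ and put $G_0=S^{-1}\tilde G$. Let $\mathcal X$ be the set of Lemma~\ref{lem:dual} for $\tilde G$, and write $\rho=\rho(H_0)$. A matrix $G_1$ is a completion of $G_0$ exactly when $SG_1H_0^\top\in\mathcal X$.

For $j=1,2$, let $\pi_j=1-o(1)$ be the proportion of matrices of rank $j\delta$ in $\F_q^{k\times j\delta}$. Multiplication by $S$ sends a fixed matrix of full column rank to a uniformly random one. So, given $H_0$, Lemma~\ref{lem:dual}(b) shows for $V,V'\in\F_q^{k\times\delta}$ that
\begin{align}
\Pr[SV\in\mathcal X]&=\rho/\pi_1&&\text{if }V\text{ has rank }\delta,\label{eq:one}\\
\Pr[SV\in\mathcal X\text{ and }SV'\in\mathcal X]&\leq\rho^2/\pi_2&&\text{if }(V~V')\text{ has rank }2\delta.\label{eq:two}
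\end{align}
If $V$ has rank less than $\delta$, then $SV\notin\mathcal X$. We also note that $q\geq n$ for large $n$.

\emph{Upper bound.} Let $t=2+\lceil4nD/(q\ln q)\rceil$. We show that with probability $1-o(1)$ there is a completion $(X~\mathbf 0)$ with at most $t\delta^2$ nonzero entries. If $t\delta>k$, this follows from Theorem~\ref{thm:ex}.

Otherwise, view the one-dimensional subspaces of $\F_{q^\delta}^t$ as $\delta$-dimensional subspaces of $\F_q^{t\delta}$. There are $N\geq q^{t-1}$ of them, and any two meet trivially. Choosing bases gives matrices $X_1,\dots,X_N\in\F_q^{k\times\delta}$ that vanish outside the first $t\delta$ rows, such that $(X_i~X_j)$ has rank $2\delta$ for $i\neq j$. The matrix $(X_i~\mathbf 0)H_0^\top$ has the same column space as $X_i$.

Fix $H_0$, and let $J$ be the number of indices $i$ for which $(X_i~\mathbf 0)$ is a completion. By \eqref{eq:one}, \eqref{eq:two} and Theorem~\ref{thm:ex},
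\[
\E J\geq N\rho\geq q/4,\qquad\E J^2\leq\E J+(\E J)^2/\pi_2.
\]
Chebyshev's inequality gives $\Pr[J=0]\leq4/q+1/\pi_2-1=o(1)$.

\emph{Lower bound.} Put $x=nD/(q\ln n)$. The zero matrix is not a completion, so $w(G_0)\geq1$ and we may assume $x\geq1$. Then $q\leq n^{2\delta+1}$ for large $n$. Since $n\binom n{\delta-1}/q=o(1)$, inequality \eqref{eq:greedy} gives $M_\delta(n,q)\geq\frac12q^{\delta n}$. By Remark~\ref{rem:adm} and Theorem~\ref{thm:count} with $r=2\delta$ and $\eta=1/4$,
\[
\E\rho\leq\frac{M_{2\delta}(n,q)}{q^{\delta n}M_\delta(n,q)}\leq2\max\big\{e^{-cn^{2\delta}/q},q^{-n}\big\}\leq2e^{-c'nD/q}=2n^{-c'x}
\]
for some $c'=c'(\delta)>0$. In the last inequality we used $D=\Theta(n^{2\delta-1})$ and $D/q\leq\ln n\leq\ln q$.

By \eqref{eq:one}, any fixed $G_1$ is therefore a completion with probability at most $4n^{-c'x}$. At most $(knq)^w\leq n^{(2\delta+3)w}$ matrices $G_1$ have $w$ or fewer nonzero entries. For $w=\lfloor c'x/(4\delta+6)\rfloor$, the probability that one of them is a completion is at most $4n^{-c'x/2}=o(1)$. Thus $w(G_0)\geq c'x/(4\delta+6)$ with probability $1-o(1)$.
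\end{proof}

\begin{remark}
At the lower end of the range in Theorem~\ref{thm:sparse}, a typical $G_0$ requires a constant fraction of the $k\delta$ entries of $X$ to be nonzero. A bounded number of nonzero entries suffices for a typical $G_0$ exactly when $q=\Omega(n^{2\delta}/\ln n)$. For $\delta\geq3$, a bounded number of nonzero entries thus costs a factor of order $n$ in the field size, compared with the threshold of Corollary~\ref{cor:Q}.
\end{remark}

\end{document}
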